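\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[square]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb R}
\newcommand{\Is}{\mathcal I}
\newcommand{\Ks}{\mathcal K}
\newcommand{\Ls}{\mathcal L}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\boxset}{\mathrm{Box}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Constrained Continuous Submodular Minimization\\ via a Single Lattice Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To allocate a budget robustly, one must be able to find the worst parameters in a confidence set. \citet{staib} cast this task as minimizing a decreasing continuous submodular function under one separable constraint. Their main theorem concerns the solution of a convex problem built from a grid of spacing $\delta$: if its entries are distinct, then thresholding it gives a point within $2G\delta$ of optimal, where $G$ is the Lipschitz constant. Their proof rests on the equivalence between separable convex optimization and parametric submodular minimization. We give a short proof from the definitions that does not need this equivalence. Distinct entries allow us to set a derivative to zero. The resulting equation says that the Lagrangian first falls and then rises along one path through the grid, and a telescoping sum shows that the turning point is a global minimizer on the grid.
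\end{abstract}

\section{Introduction}
In the \emph{Budget Allocation Problem} \citep{alon}, an advertiser divides a budget among channels in order to influence as many customers as possible. \citet{staib} study a robust version, in which an adversary picks the influence probabilities from a confidence set. The adversary faces a nonconvex problem of the form
\begin{equation}
  \label{eq:main}
  \begin{array}{ll}
    \text{minimize} & H(x) \\
    \text{s.t.} & R(x) \leq B, \quad x \in \boxset(l,u) = \prod_{i=1}^n [l_i,u_i],
  \end{array}
\end{equation}
with $H$ decreasing and submodular, and $R$ increasing and separable.

Their algorithm discretizes the box, solves one convex problem, and thresholds its solution $\rho^*$. Their main result, Theorem~3.1 in the arXiv version to which we refer throughout, bounds the error by $2G\delta$ when the entries of $\rho^*$ are distinct. The proof imports a theorem of \citet{bach19} to show that each thresholding of $\rho^*$ minimizes a Lagrangian $H+\lambda R$ on the grid. It then places the discrete optimum between two thresholdings by weak duality. Distinctness enters only at the end, to show that these two points are neighbors.

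Our key observation is that distinctness is far more useful at the \emph{start}. Near a vector with distinct entries, the convex problem has no active constraints and no kinks: its objective is a sum of quadratics in one variable each. Hence we can read off $\rho^*$ directly. Its entries are the ratios of gain to cost along one path through the grid, and the whole analysis can take place on that path. This leads to two contributions:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We prove the theorem of Staib and Jegelka, with the same hypotheses, algorithm and constant, by one derivative, one telescoping sum and rounding. The proof invokes no outside result, not even the convexity of the Lov\'asz extension.
\item We deduce that, under the same hypotheses, a greedy pass over the grid computes $\rho^*$ exactly.
\end{enumerate}

\subsection{Background and Related Work}
We first fix terminology, and then say where the earlier proof and the ingredients of ours come from.

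\subsubsection{Submodularity on boxes and grids}
Write $x \vee w$ and $x \wedge w$ for the coordinatewise maximum and minimum. A function $F$ on a box or a product grid is \emph{submodular} if
\begin{equation}
  \label{eq:submodular}
  F(x) + F(w) \geq F(x \vee w) + F(x \wedge w) \quad \text{for all } x,w.
\end{equation}
On a box, such functions are also called \emph{continuous submodular}. A \emph{separable} function $R(x) = \sum_i R_i(x_i)$ satisfies \eqref{eq:submodular} with equality. Thus, if $H$ is submodular, so is $H + \lambda R$ for every real $\lambda$.

\subsubsection{Parametric Submodular Minimization}
For set functions, the link between one convex problem and a parametric family of submodular problems goes back to \citet{fujishige}, who works with the base polytope. \citet{nagano} apply this link to size constraints, and \citet{bunton} to problems with both discrete and continuous variables. A second standard derivation shows that the parametric minimizers are nested \citep{topkis}, assembles them into a vector, writes the convex objective as an integral over level sets, and concludes by uniqueness of its minimizer; see \citep{chambolle} and \citep[Section~6]{bach10}. \citet{bach19} extends the equivalence to products of ordered sets, and Staib and Jegelka quote this version. Our proof needs neither derivation. It considers one multiplier and one path.

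\subsubsection{Related Techniques}
Each tool we use is classical. \citet{bach11} exploits the linearity of the Lov\'asz extension on vectors with a fixed ordering to analyze proximal problems. Our telescoping sum is the usual proof of the greedy inequality of \citet{edmonds}, merged with the easy half of his min-max theorem. Passing from a Lagrangian minimizer to a constrained bound is the argument of \citet{everett}, and the two rounding errors of $G\delta$ are the same as in \citep{staib}. What we add is the observation that, under the distinctness hypothesis, these elementary steps already prove the theorem.

\section{Discretization and Thresholding}
\label{sec:setup}
This section describes the algorithm of \citet{staib} and contains only definitions. Let $R$ be separable and strictly increasing. As is implicit in their statement, Problem~\eqref{eq:main} is feasible, i.e., $R(l) \leq B$, and the grid spans the box.

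\paragraph{The grid.}
For each coordinate $i$, choose points $l_i = A_i(0) < A_i(1) < \dots < A_i(k_i-1) = u_i$ with consecutive gaps at most $\delta$. Let $\Ls \subseteq \boxset(l,u)$ be the product grid. We identify an integer vector with its image under $A$, so that $H$ and $R$ also denote their discretizations. For $1 \leq j \leq k_i-1$, the \emph{step} $(i,j)$ raises coordinate $i$ from $A_i(j-1)$ to $A_i(j)$. Wherever it is taken, it increases $R$ by its \emph{cost}
\[
  r_{ij} = R_i(A_i(j)) - R_i(A_i(j-1)) > 0.
\]
There are $N = \sum_i (k_i-1)$ steps in total.

\paragraph{The extension.}
Let $\Ks$ be the set of vectors $\rho \in \reals^N$, with one entry $\rho_i(j)$ per step, such that $\rho_i(1) \geq \dots \geq \rho_i(k_i-1)$ for each $i$. Given $\rho \in \Ks$, sort its entries as $\rho_{(1)} \geq \dots \geq \rho_{(N)}$, keeping the steps of each coordinate in their natural order. Taking the steps in the sorted order traces a \emph{path} $l = z_0 \leq z_1 \leq \dots \leq z_N = u$ in $\Ls$. The analogue of the Lov\'asz extension due to \citet{bach19} is
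\begin{equation}
  \label{eq:extension}
  h_\downarrow(\rho) = H(l) + \sum_{t=1}^N \rho_{(t)} \, [H(z_t) - H(z_{t-1})].
\end{equation}
Terms with equal entries telescope, so the value does not depend on how ties are broken.

\paragraph{The algorithm.}
Let $\rho^*$ solve
\begin{equation}
  \label{eq:rho}
  \begin{array}{ll}
    \text{minimize} & h_\downarrow(\rho) + \frac12 \sum_{i,j} r_{ij} \, \rho_i(j)^2 \\
    \text{s.t.} & \rho \in \Ks.
  \end{array}
\end{equation}
The \emph{thresholding} $x(\lambda) \in \Ls$ is the point reached from $l$ by taking all steps with $\rho^*_i(j) \geq \lambda$. The algorithm returns $x' = x(\lambda^*)$, where $\lambda^*$ solves
\begin{equation}
  \label{eq:lambda}
  \begin{array}{ll}
    \text{minimize} & H(x(\lambda)) \\
    \text{s.t.} & \lambda \geq 0, \quad R(x(\lambda)) \leq B.
  \end{array}
\end{equation}

\section{Analysis of the Algorithm}

\subsection{The Approximation Guarantee}

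\begin{theorem}[Staib and Jegelka]
  \label{thm:main}
  Suppose that $H$ is submodular, nonincreasing and $G$-Lipschitz in the $\ell_\infty$ norm on $\boxset(l,u)$, and that $R$ is separable and strictly increasing. If the entries of $\rho^*$ are distinct, then $x'$ is feasible for Problem~\eqref{eq:main}, and
  \[
    H(x') \leq H(x) + 2G\delta \quad \text{for every } x \in \boxset(l,u) \text{ with } R(x) \leq B.
  \]
\end{theorem}

\begin{proof}
Let $p_1 > \dots > p_N$ be the entries of $\rho^*$, let $z_0,\dots,z_N$ be its path, and let $r_t = R(z_t) - R(z_{t-1}) > 0$ be the cost of the $t$-th step.

\medskip\noindent
\emph{(a) Differentiate.}
Replace the entry $p_t$ by a nearby number $\tau$. Since the entries are distinct, their order is unchanged, so the vector stays in $\Ks$ and keeps its path. By \eqref{eq:extension}, the objective of Problem~\eqref{eq:rho} is then $\tau [H(z_t) - H(z_{t-1})] + \frac12 r_t \tau^2$ plus a constant. Its derivative must vanish at $\tau = p_t$, so
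\begin{equation}
  \label{eq:slope}
  H(z_t) - H(z_{t-1}) = -p_t r_t .
\end{equation}
In particular $p_t \geq 0$, as $H$ is nonincreasing. The thresholdings with $\lambda \geq 0$ are therefore exactly $z_0,\dots,z_N$. Since $z_0 = l$ is feasible, $x'$ exists and is a best feasible point of the path. If $z_N = u$ is feasible, then $H(x') \leq H(u) = \min H$ and we are done. Otherwise, let $z_m$ be the first infeasible point of the path, so $m \geq 1$.

\medskip\noindent
\emph{(b) Telescope.}
We claim that $z_m$ minimizes the submodular function $F = H + p_m R$ over $\Ls$. By \eqref{eq:slope}, its increments along the path,
\[
  d_t = F(z_t) - F(z_{t-1}) = (p_m - p_t)\, r_t ,
\]
are nonpositive for $t \leq m$ and nonnegative for $t > m$. Fix $w \in \Ls$. The points $w \wedge z_t$ and $z_{t-1}$ have minimum $w \wedge z_{t-1}$. Their maximum $v_t$ is a grid point between the neighbors $z_{t-1}$ and $z_t$, so it is one of these two. Hence, by \eqref{eq:submodular},
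\begin{equation}
  \label{eq:step}
  F(w \wedge z_t) - F(w \wedge z_{t-1}) \;\geq\; F(v_t) - F(z_{t-1}) \;\geq\; \min\{0, d_t\}.
\end{equation}
Summing over $t = 1,\dots,N$ gives $F(w) - F(l) \geq d_1 + \dots + d_m = F(z_m) - F(l)$, as claimed.

\medskip\noindent
\emph{(c) Round.}
Given a feasible $x$, round each coordinate down to obtain $w \in \Ls$. Then $R(w) \leq B < R(z_m)$. Together with $F(z_m) \leq F(w)$ and $p_m \geq 0$, this gives $H(z_m) \leq H(w)$. The point $z_{m-1}$ is feasible, and both $\lVert z_m - z_{m-1} \rVert_\infty$ and $\lVert x - w \rVert_\infty$ are at most $\delta$. Therefore
\[
  H(x') \leq H(z_{m-1}) \leq H(z_m) + G\delta \leq H(w) + G\delta \leq H(x) + 2G\delta. \qedhere
\]
\end{proof}

The proof of the theorem is now complete. The rest of the paper records what else the argument yields.

\paragraph{Optimality Bounds.}
Staib and Jegelka also give two solution-dependent bounds relative to the best feasible grid point $x_d^*$, and both follow at once. When $u$ is infeasible, part (c) shows $H(z_m) \leq H(x_d^*)$, so the gap $H(x') - H(x_d^*)$ is at most $H(x') - H(z_m)$. Moreover, part (b) works with any $\lambda$ and $x(\lambda)$ in place of $p_m$ and $z_m$, so $x(\lambda)$ minimizes $H + \lambda R$ over $\Ls$. Taking $\lambda = \lambda^*$ bounds the same gap by $\lambda^*(B - R(x'))$.

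\paragraph{Ties.}
They further remark that distinctness matters only near the chosen threshold. A one-sided version of part (a) recovers this refinement, which we prove in Appendix~\ref{sec:ties}.

\begin{proposition}
  \label{prop:ties}
  Let $H$ and $R$ be as in Theorem~\ref{thm:main}, but allow ties in $\rho^*$. If $u$ is feasible, then $x'$ is optimal. Otherwise, let $p$ be the largest entry of $\rho^*$ for which $x(p)$ is infeasible, and let $\kappa = \max_i \lvert \{ j : \rho^*_i(j) = p \} \rvert$. Then $H(x') \leq H(x) + (1+\kappa) G\delta$ for every feasible $x$.
\end{proposition}

\subsection{Application to Robust Budget Allocation}
Let $E$ be the set of edges between channels $s$ and customers $c$. With budgets $y(s) \geq 0$ and failure probabilities $x_{sc}$, the adversary minimizes the expected influence
\[
  H(x) = \Is(y;x) = \sum_{c} \Big( 1 - \prod_{s : (s,c) \in E} x_{sc}^{y(s)} \Big).
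\]
Consider a box $\boxset(\hat x, u) \subseteq (0,1]^E$ above an estimate $\hat x$. There, the first derivatives and the mixed second derivatives of $H$ are nonpositive, so $H$ is nonincreasing and submodular. Since $\lvert \partial H / \partial x_{sc} \rvert \leq y(s)/\hat x_{sc}$, we may take $G = \sum_{(s,c) \in E} y(s)/\hat x_{sc}$. For the ellipsoidal and D-norm uncertainty sets of \citep{staib}, $R$ is a sum of positive multiples of $(x_{sc} - \hat x_{sc})^2$ or of $x_{sc} - \hat x_{sc}$, respectively. Both choices are strictly increasing on this box, so $H$ and $R$ are of the kind required by Theorem~\ref{thm:main}.

\paragraph{Runtime and a Greedy Alternative.}
Staib and Jegelka solve Problem~\eqref{eq:rho} by Frank-Wolfe methods. Equation~\eqref{eq:slope} suggests using the marginal allocation rule instead, which is familiar from separable problems \citep{fox}: start at $l$, and repeatedly take the available step with the largest ratio of decrease in $H$ to cost.

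\begin{corollary}
  \label{cor:greedy}
  Under the hypotheses of Theorem~\ref{thm:main}, this rule follows the path of $\rho^*$, and the ratio of each step taken is its entry in $\rho^*$. Hence $\rho^*$ can be computed exactly with at most $nN+1$ evaluations of $H$.
\end{corollary}
\begin{proof}
By \eqref{eq:slope}, the step from $z_{t-1}$ to $z_t$ has ratio $p_t$. Any other step available at $z_{t-1}$, leading to $v$ say, is taken by the path at some time $q > t$. Then $v \wedge z_{q-1} = z_{t-1}$ and $v \vee z_{q-1} = z_q$, so submodularity gives
\[
  H(z_{t-1}) - H(v) \leq H(z_{q-1}) - H(z_q) = p_q r_q .
\]
This step has cost $r_q$, so its ratio is at most $p_q < p_t$. Finally, each of the $N$ rounds examines at most $n$ steps.
\end{proof}

One need not know in advance that the entries of $\rho^*$ are distinct. Parts (b) and (c) apply to any path satisfying \eqref{eq:slope} with $p_1 \geq \dots \geq p_N \geq 0$. So whenever the $N$ ratios recorded by the greedy rule are nonincreasing, its last feasible point is within $2G\delta$ of optimal.

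\section{Conclusion}
The guarantee behind Robust Budget Allocation comes down to a fact about one lattice path: a submodular function that falls and then rises along a path of single steps from $l$ to $u$ attains its grid minimum at the turning point. When the entries of $\rho^*$ are distinct, a derivative shows that the Lagrangian behaves in this way. The proof also explains what the hypothesis demands, namely that greedy allocation sees strictly diminishing returns per unit cost. It would be useful to find conditions on the influence graph and the uncertainty set that ensure this.

\appendix
\section{Proof of Proposition~\ref{prop:ties}}
\label{sec:ties}
\begin{proof}
We group equal entries and repeat the proof of Theorem~\ref{thm:main}. Let $p_1 > \dots > p_M$ be the distinct values in $\rho^*$. Put $z_0 = l$, $z_t = x(p_t)$ and $r_t = R(z_t) - R(z_{t-1}) > 0$, so that $z_M = u$.

Fix $v \in \Ls$ with $z_{t-1} \leq v \leq z_t$, and add a small $\ep > 0$ to the entries of the steps that lead from $z_{t-1}$ to $v$. In each coordinate, these come first among the entries equal to $p_t$, so the new vector lies in $\Ks$. It shares with $\rho^*$ a sorted order whose path passes through $z_{t-1}$ and $v$. By \eqref{eq:extension}, the objective of Problem~\eqref{eq:rho} changes by
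\[
  \ep \, [H(v) - H(z_{t-1})] + \big( \ep p_t + \tfrac12 \ep^2 \big) [R(v) - R(z_{t-1})].
\]
This change is nonnegative. Dividing by $\ep$ and letting $\ep \to 0$ yields
\begin{equation}
  \label{eq:onesided}
  H(v) - H(z_{t-1}) \geq -p_t \, [R(v) - R(z_{t-1})].
\end{equation}
For $v = z_t$, all entries equal to $p_t$ move together, so $\ep$ may have either sign and equality holds. This is \eqref{eq:slope}. The rest of part (a) now applies. It settles the case where $u$ is feasible, and otherwise gives an index $m$ with $p_m = p$.

Define $F$, $d_t$ and $v_t$ as in part (b). Since $0 \leq R(v_t) - R(z_{t-1}) \leq r_t$, inequality \eqref{eq:onesided} gives
\[
  F(v_t) - F(z_{t-1}) \geq (p_m - p_t) [R(v_t) - R(z_{t-1})] \geq \min\{0, d_t\}.
\]
Thus \eqref{eq:step} still holds, and summing over $t = 1,\dots,M$ shows that $z_m$ minimizes $F$ over $\Ls$. Part (c), now with $\lVert z_m - z_{m-1} \rVert_\infty \leq \kappa\delta$, gives $H(x') \leq H(x) + (1+\kappa) G\delta$.
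\end{proof}

\end{document}
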